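\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage{microtype}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\poi}{\operatorname{Poi}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rs}{\textsc{sample}}
\newcommand{\cardest}{\textsc{cardapprox}}
\newcommand{\robust}{\textsc{robustcard}}
\newcommand{\checked}{\textsc{checkedcard}}
\renewcommand{\thealgorithm}{}

\title{\vspace*{-35pt}\textbf{The price of a biased sampler\\ in set cardinality estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how many independent samples it takes to estimate the cardinality $n$ of a set within a factor $1\pm\epsilon$, with probability $1-\delta$, if the sampler is only known to be within total variation distance $\eta$ of uniform. With $L=\ln(1/\delta)$, the answer is
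\[
\frac{1+o(1)}{\epsilon}\left(2\sqrt{nL}+\frac{\eta n}{2\ln\big((1+\eta^2n/L)/\epsilon\big)}\right)
\]
(for $\epsilon,\delta,\eta/\epsilon\to0$ and $n\ge\epsilon^{-2-\gamma}L$, with any fixed $\gamma>0$). For $n\ge\epsilon^{-5}L$ we also determine, up to constant factors, what an algorithm that tolerates such a bias must pay when the sampler is in fact exactly uniform. For fixed, small enough $\epsilon,\delta,\eta/\epsilon>0$, the familiar $\Theta(\sqrt n)$ samples become $\Theta(n/\log n)$ in the worst case and $\Theta(n^{2/3})$ on a perfect sampler.
\end{abstract}
\vspace*{15pt}

The algorithm \cardest\ of Bressan, Peserico and Pretto~\cite{BPP} estimates the cardinality $n$ of a set by counting repeats among $O(\epsilon^{-1}\sqrt{n\log(1/\delta)})$ uniform samples (see also~\cite{RT,BT}). It is meant to serve as a black box in tasks like graph-size estimation, where samplers are usually only close to uniform. Yet a single element of probability $\eta$ can supply almost all the repeats, and make the output arbitrarily wrong. This note asks how far the assumption of uniformity can be relaxed, by any algorithm. In the range of parameters given in the abstract, we prove upper and lower bounds that match down to the leading constant. They show that the bound of~\cite{BPP} survives a bias $\eta$ if and only if $\eta=O\big(\log(1/\epsilon)\sqrt{\log(1/\delta)/n}\big)$, and they give the cost of each larger bias with $\eta=o(\epsilon)$. We then show that a stopping rule can recover part of this cost when the sampler turns out to be perfect, and exactly how much, up to constant factors.

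The closest work on imperfect samplers is that of Eden et al.~\cite{EHNRT}, who bound the bias of every single element and obtain complexities of the form $n^{1-1/k}$ for sum estimation. Canonne et al.~\cite{CJKL} describe the transition from $\sqrt n$ to $n/\log n$, up to a logarithmic factor, for tolerant testing against a known distribution. That the order $n/\log n$ appears for constant parameters is to be expected from work on estimating~\cite{RRSS,VV,WY} and testing~\cite{FH,Wang} the support size. We take from that work the use of Poisson sampling, of oscillating weights on the multiplicities, and of pairs of random instances dual to those weights (see also~\cite{PW}). Our pair comes from an interpolation formula of the kind used to prove Bernstein's inequality for entire functions~\cite{Boas}. The exponent $2/3$, and the idea of comparing double and triple collisions, come from generalized uniformity testing~\cite{BC,DKS}. To our knowledge, the dependence on $\eta$ in our problem was not known even up to constant factors. We claim no novelty for the case $\eta=0$.

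\section{Estimating set cardinality with a biased sampler}

Let $V$ be a set of $n$ integers. The primitive \rs$(V)$ returns independent draws from an unknown distribution $p$ on the integers. We call it \emph{$\eta$-biased} if $p$ is within total variation distance $\eta$ of the uniform distribution on $V$. It may then favour some elements, miss others, and return \emph{outliers} that are not in $V$. Algorithms know $\epsilon,\delta,\eta$.

Fix $\gamma\in(0,1/10]$. \emph{All our results assume that $\epsilon$, $\delta$ and $\eta/\epsilon$ are below a positive constant that depends only on $\gamma$}; the value $\eta=0$ is allowed. The notation $o(\cdot)$ refers to these three quantities tending to $0$, and is uniform in everything but $\gamma$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Let $L=\ln(1/\delta)$ and $n_0=\epsilon^{-2-\gamma}L$, and for $\nu\ge n_0$ let
\[
\Lambda(\nu)=\ln\frac{1+\eta^2\nu/L}{\epsilon},
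\qquad
m(\nu)=\frac1\epsilon\Big(2\sqrt{\nu L}+\frac{\eta\nu}{2\Lambda(\nu)}\Big).
\]
Note that $\Lambda\ge\ln(1/\epsilon)\to\infty$, that $m(\nu)$ is increasing, and that $m(\nu)/\nu$ is decreasing. Since $\ln(1+y^2)\le y$ for $y\ge0$, we also have
\begin{equation}\label{eq:sparse}
\Lambda(\nu)\,m(\nu)/\nu\le 2\epsilon^{\gamma/2}\ln(1/\epsilon)+3\eta/\epsilon=o(1).
\end{equation}

The algorithm below gives weight $g(j)$ to an element seen $j$ times. Given $K\ge2$ and $t>0$, define $f$, $g$ and $F$ by
\[
f(x)=\frac{x}{2K}\,e^{-x/K}\sin^2\!\sqrt{Kx},
\qquad
e^xf(x)=\sum_{j\ge0}g(j)\frac{x^j}{j!},
\qquad
F(s)=s\,f(t/s).
\]
The function $f$ is entire, $\E[g(\poi(x))]=f(x)$, and $g(0)=g(1)=0$, $g(2)=1$. Thus light elements are counted much as in~\cite{BPP}. On the other hand $0\le f(x)\le x/(2K)$ for all $x\ge0$, so a sample of a heavy element is worth on average at most $1/(2K)$ repeats.

\begin{algorithm}[h!]
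\caption{\robust$(V,\epsilon,\delta,\eta)$}
\begin{algorithmic}[1]
\State $\nu\leftarrow n_0$, \ $t'\leftarrow0$ \Comment{$\nu$ is the current guess for $n$}
\Loop
\State $t\leftarrow(1+4\gamma)m(\nu)$, \ $K\leftarrow(1-\gamma)\Lambda(\nu)$ \Comment{these determine $g$ and $F$}
\State invoke \rs$(V)$ another $\poi(t-t')$ times
\State $r\leftarrow\sum_i g(N_i)-\frac{\eta t}{4K}$ \Comment{$N_i$ counts all the draws of $i$ so far}
\If{$r\ge F(\nu)$}
\State \textbf{return} the $\hat n\ge\nu/4$ with $F(\hat n)=r$ \Comment{or $\nu/4$, if there is none}
\EndIf
\State $t'\leftarrow t$, \ $\nu\leftarrow(1+\gamma)\nu$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $n\ge n_0$. With any $\eta$-biased sampler, with probability $1-o(\delta)$, \robust\ draws at most $(1+7\gamma)m(n)$ samples and returns an estimate in $(1\pm\epsilon)n$.
\end{theorem}

\begin{proof}
We first analyse a single guess $\nu$ with $n_0\le\nu\le2n$, defining $r$ as if the algorithm had not stopped earlier. Our tool is Bernstein's inequality.

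\begin{theorem}[see \cite{BLM}, Section 2.8]\label{thm:bern}
Let $Y$ be a sum of independent random variables, each within $M$ of its mean, and let $\var[Y]\le v$. Then $\Pr\big[|Y-\E Y|>\sqrt{2vu}+Mu\big]\le2e^{-u}$ for all $u>0$.
\end{theorem}

\noindent By taking limits, it applies to the countable sums below, and to Poisson variables with $M=1$. We use the following notation.
\begin{itemize}\itemsep0pt
\item Let $\Lambda=\Lambda(\nu)$, \ $k=t^2/(2\nu)$, \ $\xi=e^{-\gamma\Lambda/4}$ and $\lambda=t/n$. By~\eqref{eq:sparse}, $Kt/\nu$ and $K\lambda$ are $o(1)$.
\item Let $x_i=tp_i$. The $N_i$ are independent, with laws $\poi(x_i)$.
\item Let $\Delta_i=x_i-\lambda\mathbf 1[i\in V]$. Then $\sum_i\max(\Delta_i,0)\le\eta t$ and $\sum_i|\Delta_i|\le2\eta t$.
\end{itemize}
From $t\ge m(\nu)$ we get $2\epsilon^2k\ge4L+\eta^2\nu/(4\Lambda^2)$ and $\epsilon t\ge\eta\nu/(2\Lambda)$. Hence
\begin{equation}\label{eq:k}
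\frac{\epsilon^2k}{L}\ge2,\qquad
\frac{\epsilon k}{L}\ge\frac{e^\Lambda}{8\Lambda^2},\qquad
\eta t\le4\Lambda\epsilon k .
\end{equation}

\begin{lemma}\label{lem:guess}
For every $u>0$, with probability at least $1-2e^{-u}$,
\[
|r-F(n)|\le\frac{\eta t}{4K}+t\sqrt{u/n}+\epsilon k\Big(\sqrt{2\xi u/L}+\xi u/L+o(1)\Big).
\]
\end{lemma}

\begin{proof}
We start with the mean. Let $\sigma=\sqrt{K\lambda}=o(1)$. We claim that for every $i$
\begin{equation}\label{eq:bias}
-\frac{2\sigma}{K}|\Delta_i|\ \le\ f(x_i)-f(\lambda)\mathbf 1[i\in V]\ \le\ \frac{\max(\Delta_i,0)}{2K}+\frac{2\sigma}{K}|\Delta_i| .
\end{equation}
For $i\notin V$ this follows from $0\le f(x)\le x/(2K)$. So it does for $i\in V$ with $x_i>\lambda/\sigma$, since then $\lambda\le2\sigma\Delta_i$. For the other $i\in V$ it follows from $|f'(x)|\le2x$, which is at most $2\sigma/K$ on $[0,\lambda/\sigma]$. Summing~\eqref{eq:bias} and using~\eqref{eq:k} gives $|\E r-F(n)|\le\eta t/(4K)+o(\epsilon k)$.

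Next we bound the weights. On the circle $|z|=j\ge1$ let $y=|\operatorname{Im}\sqrt z|\le\sqrt j$, so that $\operatorname{Re}z=j-2y^2$. Then
\[
|e^zf(z)|\le\frac{j}{2K}\exp\Big((1-\tfrac1K)(j-2y^2)+2\sqrt K\,y\Big).
\]
The quantity $2\sqrt K\,y-2(1-\frac1K)y^2$ is at most $K/2+1$, and at most $2\sqrt{Kj}$. Cauchy's estimate and $j!\le e\sqrt j\,(j/e)^j$ thus yield
\[
|g(j)|\le\frac{e}{2K}\,j^{3/2}e^{-j/K}\exp\big(\min\{K/2+1,\ 2\sqrt{Kj}\}\big).
\]
In particular $|g|\le B$, where $B=2\sqrt K e^{K/2}$. By~\eqref{eq:k}, $B^2\le32\Lambda^3e^{-\gamma\Lambda}\epsilon k/L$. Therefore
\begin{equation}\label{eq:B}
2B\le\xi\epsilon k/L,\qquad 2\eta tB^2=o(\xi\epsilon^2k^2/L).
\end{equation}

Finally we bound the variance. Let $v(x)=\E[g(\poi(x))^2]$. Two Poisson variables with means $x,x'$ can be coupled so that they differ with probability at most $|x-x'|$. Hence $v$ is $B^2$-Lipschitz, and since $v(0)=0$ we get $\var[r]\le nv(\lambda)+2\eta tB^2$. As $4\sqrt{Kj}\le\gamma K/8+32j/\gamma$ and $\lambda\le1$, for some constant $C_\gamma$ we have
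\[
nv(\lambda)\le\frac{n\lambda^2}{2}+n\sum_{j\ge3}\frac{\lambda^j}{j!}\,j^3e^{4\sqrt{Kj}}
\le\frac{t^2}{2n}+C_\gamma\,k\lambda\,e^{\gamma\Lambda/8}.
\]
Let $Q=\epsilon^2k/L\ge2$. Since $\nu\ge n_0$, we have $\lambda^2\le8k/\nu\le8Q\epsilon^\gamma$. So $\lambda/Q\le3(\epsilon/Q)^{\gamma/2}\le3(8\Lambda^2e^{-\Lambda})^{\gamma/2}$ by~\eqref{eq:k}, and the last term of the display is $o(\xi kQ)$. Together with~\eqref{eq:B} this gives $\var[r]\le t^2/(2n)+\xi\epsilon^2k^2/L$. Now apply Theorem~\ref{thm:bern} with $M=2B$.
\end{proof}

Let us return to \robust. Since $Kt/\nu=o(1)$, differentiating $F$ gives
\begin{equation}\label{eq:slope}
F'(s)=-(1+o(1))\frac{t^2}{2s^2}\qquad\text{uniformly for }s\ge\nu/4 .
\end{equation}
In particular $F$ is positive and strictly decreasing there, and line 7 is unambiguous. Let $\nu^\star$ be the first guess that is at least $(1+\epsilon)n$. Call a guess \emph{near} if $n/(1+\gamma)\le\nu\le\nu^\star$, and \emph{far} if it is smaller.

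There are at most three near guesses. Apply Lemma~\ref{lem:guess} to each with $u=(1+\gamma)L$. With probability $1-o(\delta)$ they all satisfy
\begin{align*}
\frac{2n}{t^2}|r-F(n)|&\le\frac1t\Big(\frac{\eta n}{2K}+2\sqrt{(1+\gamma)nL}\Big)+o(\epsilon)\\
&\le\frac{(1+\gamma)\epsilon}{(1-\gamma)(1+4\gamma)}+o(\epsilon)\le(1-\gamma+o(1))\epsilon .
\end{align*}
By~\eqref{eq:slope} this implies $F((1+\epsilon)n)<r<F((1-\epsilon)n)$. So an estimate returned at a near guess is accurate, and the algorithm stops no later than at $\nu^\star$.

For a far guess, \eqref{eq:slope} gives $F(\nu)-F(n)\ge\gamma k/2$. With $u=L/\xi$, the bound of Lemma~\ref{lem:guess} is $O(\epsilon k)+\sqrt{2kL/\xi}$, which is $o(k)$ by~\eqref{eq:k}. Hence $r\ge F(\nu)$ has probability at most
\begin{equation}\label{eq:far}
2\exp\Big(-L\,\epsilon^{-\gamma/4}(1+\eta^2\nu/L)^{\gamma/4}\Big).
\end{equation}
The guesses grow geometrically, so over those with $\eta^2\nu\ge L$ these bounds sum to $o(\delta)$. The other far guesses lie below $\bar\nu=\min(n,L/\eta^2)$ and have $t=O(\sqrt{\nu L}/\epsilon)$. Now $r\ge F(\nu)>0$ requires a repeat. By coupling with the uniform sampler, a repeat has probability at most $t^2/(2n)+\eta t=O(L\epsilon^{-2}\sqrt{\nu/\bar\nu})$. The geometric mean of this bound and~\eqref{eq:far} is
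\[
O\Big(\sqrt L\,\epsilon^{-1}(\nu/\bar\nu)^{1/4}\exp\big(-L\epsilon^{-\gamma/4}/2\big)\Big),
\]
and this too sums to $o(\delta)$ over the guesses below $\bar\nu$.

It remains to count the samples. Their number up to the guess $\nu^\star$ is Poisson, with mean at most $(1+4\gamma)(1+\gamma)(1+\epsilon)m(n)\le(1+6\gamma)m(n)$. Since $m(n)\ge L/\epsilon$, it exceeds $(1+7\gamma)m(n)$ with probability $o(\delta)$.
\end{proof}

\section{Hiding the cardinality behind outliers}

We now show that both terms of $m(n)$ are necessary, with their constants, even if $n$ is known in advance within a factor $1\pm\gamma$. Call an algorithm \emph{reliable around $n$} if, for every $V$ with $|V|\in(1\pm\gamma)n$ and every $\eta$-biased sampler, it returns an estimate outside $(1\pm\epsilon)|V|$ with probability at most $\delta$. It may be randomized and use any stopping rule.

\begin{theorem}\label{thm:lower}
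Let $n\ge n_0$. For every algorithm reliable around $n$ there are a set $V$ with $|V|\in(1\pm\gamma)n$ and an $\eta$-biased sampler on which, with probability greater than $\delta$, the algorithm does not return within $(1-6\gamma)m(n)$ samples.
\end{theorem}

\noindent As $\gamma$ is arbitrary, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the formula in the abstract. The samplers in the proof treat all elements of $V$ equally, so outliers alone force the entire cost.

\begin{proof}
We first describe how to draw a random instance. Write $[x]$ for the unit mass at $x$, and let $\psi_j(x)=e^{-x}x^j/j!$. Take a finite measure $\mu=\bar n[x]+\mu'$ on $(0,\infty)$.
\begin{itemize}\itemsep0pt
\item The set $V$ has $\poi(\bar n)$ elements, each of \emph{rate} $x$. The rates of the outliers form an independent Poisson point process of intensity $\mu'$.
\item All elements get independent uniform names, from a range of integers so large that the names are distinct with probability $1-o(\delta)$.
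\item The sampler returns each element with probability proportional to its rate.
\end{itemize}
Draw $N\sim\poi(X)$ samples, where $X$ is the total rate, and let $\Phi_j$ be the number of elements drawn exactly $j\ge1$ times. An element of rate $x$ is drawn $\poi(x)$ times, independently of the others. So the $\Phi_j$ are independent Poisson variables with means $\phi_j=\int\psi_j\,d\mu$. Given $\Phi=(\Phi_j)_{j\ge1}$, the law of the sequence of samples does not depend on $\mu$.

For two distributions let $\ov=\sum\min(P_+,P_-)$ be their overlap. It is the least possible sum of the two error probabilities of a test. The overlap of products is at least the product of the overlaps. Le Cam's inequality $\ov\ge\frac12(\sum\sqrt{P_+P_-})^2$ gives, for sequences of independent Poisson variables,
\begin{equation}\label{eq:lecam}
\ov\ge\tfrac12\exp\Big(-\sum\nolimits_j\big(\sqrt{\phi_j^+}-\sqrt{\phi_j^-}\big)^2\Big).
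\end{equation}

\begin{lemma}\label{lem:two}
Let $n\ge n_0$, $t\ge L/\epsilon$ and $\mu_\pm=n_\pm[x_\pm]+\mu'_\pm$. Suppose that:
\begin{itemize}\itemsep0pt
\item[(a)] $n_\pm=(1+o(1))n$, \ $n_\pm x_\pm=(1+o(1))t$, and $n_+\ge(1+(2+\gamma)\epsilon)n_-$;
\item[(b)] under both measures, with probability $1-o(\delta)$ the total rate of the outliers is at most $(1-\gamma/2)\eta t$;
\item[(c)] the two laws of $\Phi$ have overlap greater than $4\delta$.
\end{itemize}
Then for every algorithm reliable around $n$, some instance generated by $\mu_-$ has $|V|\in(1\pm\gamma)n$ and an $\eta$-biased sampler, and on it the algorithm does not return within $(1-\gamma)t$ samples with probability greater than $\delta$.
\end{lemma}

\begin{proof}
We have $\sqrt{L/n}=o(\epsilon)$ and $L=o(t)$. So with probability $1-o(\delta)$ the names are distinct, $|V|=(1+o(\epsilon))n_\pm$, the outliers have probability at most $\eta$, and $N\ge(1-\gamma)t$. Run the algorithm on the $N$ samples, and answer ``$-$'' exactly if it returns, within $\min(N,(1-\gamma)t)$ samples, a value below $(1+\epsilon+\gamma\epsilon/2)n_-$. By (a), this threshold separates the accurate estimates in the two cases. If the conclusion were false, the test would err with probability at most $2\delta+o(\delta)$ under $\mu_-$ and $\delta+o(\delta)$ under $\mu_+$. This contradicts (c).
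\end{proof}

Let $\Lambda=\Lambda(n)$. If $\eta n/(2\Lambda)\le\gamma\sqrt{nL}$ we replace $\eta$ by $0$, which retains a fraction at least $1-\gamma$ of $m(n)$. It then suffices to verify the hypotheses of Lemma~\ref{lem:two} for $t=(1-4\gamma)m(n)$, assuming that $\eta=0$ or $\eta>2\gamma\Lambda\sqrt{L/n}$. Set
\[
K=(1+\gamma)\Lambda,\quad \lambda=\frac tn,\quad \eta'=(1-2\gamma)\eta,\quad
a=\lambda-\frac{\eta'}{2K},\quad b=\lambda+\frac{\eta'}{2K},\quad d=2(1-\gamma)\sqrt{L/n}.
\]
Then $K\lambda=o(1)$ by~\eqref{eq:sparse}, and $b-a$ and $d$ are $O(\epsilon\lambda)$. The plan is to let the outliers mask the difference between the rates $a$ and $b$, and to let the sampling noise mask a further $2d$.

The entire function $S(x)=\sin(2\sqrt{Kx})/(2\sqrt{Kx})$ has simple zeros $z_l=\pi^2l^2/(4K)$ for $l\ge1$, with $S'(z_l)=(-1)^l/(2z_l)$. Let
\[
A(x)=\frac{e^{-x/K}}{S(x)},\qquad
w_l=\frac{2z_l(b-a)}{(z_l-a)(z_l-b)}=(1+o(1))\frac{8\eta'}{\pi^2l^2}.
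\]
Let $\rho(u)=(u^2+K^2)/(4K)$, and let $\kappa$ be the image under $\rho$ of the measure $\eta\,du/(u^2+K^2)$ on the real line. Its mass is $\pi\eta/K$. Define
\[
\omega_+=\kappa+\sum_{l\text{ odd}}w_l[z_l],\qquad
\omega_-=\kappa+\sum_{l\text{ even}}w_l[z_l].
\]
As $\sum_{l\text{ odd}}l^{-2}=\pi^2/8$ and the sum over even $l$ is smaller, both have mass at most $(1-\gamma)\eta$. Our two instances are given by
\[
x_+=a-d,\quad n_+=\frac{tA(a)}{x_+},\qquad
x_-=b+d,\quad n_-=\frac{tA(b)}{x_-},\qquad
d\mu'_\pm=\frac tx\,e^{-x/K}d\omega_\pm .
\]
Thus, apart from a small common part, the rates of the outliers are proportional to the odd squares in one instance and to the even squares in the other.

Let us check (a). On $[a,b]$ we have $A=1+o(1)$ and $(\ln A)'=O(K)$, so $A(a)/A(b)=1+O(\eta)$. Moreover $2d+b-a\ge(1-3\gamma)\,2\epsilon m(n)/n$. Hence
\[
\frac{n_+}{n_-}=1+\frac{2d+b-a}{\lambda}+o(\epsilon)\ge1+2\epsilon\,\frac{1-3\gamma}{1-4\gamma}-o(\epsilon)\ge1+(2+\gamma)\epsilon .
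\]

Condition (b) is trivial if $\eta=0$. Otherwise, the total rate $X'$ of the outliers satisfies
\[
\E\,e^{X'/K}=\exp\Big(t\int\frac{1-e^{-x/K}}{x}\,d\omega_\pm\Big)\le\exp\big((1-\gamma)\eta t/K\big).
\]
So $X'\le(1-\gamma)\eta t+2KL$ with probability at least $1-\delta^2$. Since $\eta t\ge2\gamma\Lambda L/\epsilon$, we have $KL=o(\eta t)$, and (b) follows.

We turn to (c). Let $\tilde\phi^\pm_j$ be the means that we would obtain with $d=0$. They satisfy
\[
\tilde\phi^+_{j+1}=\frac{t}{j+1}\Big(A(a)\psi_j(a)+\int\psi_j(x)e^{-x/K}d\omega_+\Big)\qquad(j\ge0),
\]
and likewise for $\tilde\phi^-$ with $b$ and $\omega_-$. The next lemma is the heart of the construction.

\begin{lemma}\label{lem:match}
$\sum_{j\ge1}\big((\tilde\phi_j^+)^{1/2}-(\tilde\phi_j^-)^{1/2}\big)^2=o(L)$.
\end{lemma}

\begin{proof}
If $\eta=0$ the sum vanishes, so let $\eta>0$. For $j\ge0$ consider
\[
G_j(x)=\frac{(b-a)\,\psi_j(x)\,e^{-x/K}}{(x-a)(x-b)\,S(x)} .
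\]
Its residues are $A(b)\psi_j(b)$ at $b$, \ $-A(a)\psi_j(a)$ at $a$, and $(-1)^lw_l\psi_j(z_l)e^{-z_l/K}$ at $z_l$. Their sum $I_j$ therefore satisfies $\tilde\phi^-_{j+1}-\tilde\phi^+_{j+1}=tI_j/(j+1)$.

Write $x=\theta^2/(4K)$. All the poles lie inside the parabola traced by $\theta=u+\ii K$, $u\in\mathbb R$. Close the parabola with the arcs $\theta=(l+\frac12)\pi+\ii y$, $|y|\le K$. On these arcs $|\sin\theta|\ge1$, so the factor $e^{-x}$ makes their contribution vanish as $l\to\infty$. Thus $2\pi|I_j|$ is at most the integral of $|G_j|$ along the parabola. There, with $\rho=\rho(u)\ge K/4$,
\[
|x|=\rho,\quad \operatorname{Re}x=\rho-\frac K2,\quad
|x-a|,|x-b|\ge\frac\rho2,\quad |S(x)|\ge\frac{\sinh K}{|\theta|},\quad |dx|=\frac{|\theta|}{2K}\,du .
\]
Since $|\theta|^2=4K\rho$ and $b-a=\eta'/K$, we obtain
\[
|G_j(x)\,dx|\le\frac{e^{(K+1)/2}}{\sinh K}\;\psi_j(\rho)\,e^{-\rho/K}\,\frac{32\,\eta'\,du}{u^2+K^2}.
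\]
Hence $|I_j|=O(e^{-K/2}\kappa_j)$, where $\kappa_j=\int\psi_j(x)e^{-x/K}d\kappa$. But $\kappa$ is part of both instances, so $\tilde\phi^\pm_{j+1}\ge t\kappa_j/(j+1)$. The sum in the statement is then at most
\[
\sum_{j\ge0}\frac{t\,I_j^2}{(j+1)\kappa_j}=O\Big(te^{-K}\sum_{j\ge0}\kappa_j\Big)=O(\eta te^{-K}).
\]
Finally $\eta t\le(2\eta\sqrt{nL}+\eta^2n)/\epsilon\le2Le^\Lambda$, and $e^{\Lambda-K}=e^{-\gamma\Lambda}=o(1)$.
\end{proof}

Now pass from $\tilde\phi^\pm$ to the true means $\phi^\pm$. This moves the point $x$ by $d$ in the term $tA\psi_j(x)/(j+1)$ of the $(j+1)$-th mean, where $A$ stays fixed at $A(a)$ or $A(b)$. The outliers' term is unchanged, and adding it can only bring square roots closer. For $0<x<1$,
\[
\sum_{j\ge0}\big((\sqrt{\psi_j})'(x)\big)^2=\frac1{4x},\qquad
\big((\sqrt{\psi_1})'(x)\big)^2=\frac{e^{-x}(1-x)^2}{4x}\ge\frac1{4x}-\frac34 .
\]
So in each instance the square root of the second mean moves by at most $(1+o(1))d\sqrt{t/(8\lambda)}=(1-\gamma+o(1))\sqrt{L/2}$. The vector of the other square roots moves by a squared Euclidean distance $O(td^2)=O(\lambda L)=o(L)$. With Lemma~\ref{lem:match} and the triangle inequality,
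\[
D:=\Big|\sqrt{\phi_2^+}-\sqrt{\phi_2^-}\Big|\le(1-\gamma+o(1))\sqrt{2L},
\qquad
\sum_{j\ne2}\Big(\sqrt{\phi_j^+}-\sqrt{\phi_j^-}\Big)^2=o(L).
\]
By~\eqref{eq:lecam}, the two laws of $(\Phi_j)_{j\ne2}$ have overlap $e^{-o(L)}$.

For $\Phi_2$ that inequality would lose a factor $2$ in the exponent, so we use the standard tilting argument instead. Write the two means as $\phi e^{s}$ and $\phi e^{-s}$ with $s\ge0$. Then $\phi\ge(1-o(1))t^2/(2n)=\Omega(L/\epsilon^2)$ and $D=2\sqrt\phi\sinh(s/2)\ge s\sqrt\phi$, so $s=o(1)$. At an integer $h$, the densities of the two laws relative to $\poi(\phi)$ are
\[
\exp\big(\pm s(h-\phi)-\phi(e^{\pm s}-1\mp s)\big).
\]
Both are at least $\exp(-2D-e^sD^2/2)$ if $|h-\phi|\le2\sqrt\phi$. By Chebyshev's inequality, $\poi(\phi)$ gives such $h$ probability at least $3/4$. The overlap of the two laws of $\Phi$ is therefore at least $\exp\big(-((1-\gamma)^2+o(1))L\big)>4\delta$, which is (c).
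\end{proof}

\section{Distrusting a uniform sampler}

Theorem~\ref{thm:lower} concerns the worst sampler. A stopping rule might hope to notice that its sampler is perfect, and finish as early as \cardest. The true cost lies in between. Let
\[
\beta=\frac{\eta}{\epsilon^2},\qquad
q(\nu)=\frac{\sqrt{\nu L}}{\epsilon}+\big(\beta(1+\beta)\,\nu^2L\big)^{1/3}.
\]
Since $(1+\beta)\epsilon=o(1)$, we have $q(\nu)/\nu=o(\epsilon)$ whenever $\nu\ge\epsilon^{-5}L/2$.

The algorithm below runs \cardest\ and then checks its answer. By Theorem~1 of~\cite{BPP}, on a uniform sampler \cardest$(V,\epsilon,\delta)$ returns with probability at least $1-\delta$ an estimate in $(1\pm\epsilon)n$ within $2\lceil\sqrt{kn}\rceil+k$ samples, where $k=\lceil(2+4.4\epsilon)\epsilon^{-2}\ln(3/\delta)\rceil$. Here $C$ is a large absolute constant, and $y=\infty$ if $\eta=0$.

\begin{algorithm}[h!]
\caption{\checked$(V,\epsilon,\delta,\eta)$}
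\begin{algorithmic}[1]
\State $\nu\leftarrow\cardest(V,\epsilon/200,\delta/2)$ \Comment{candidate estimate}
\If{$\nu<\epsilon^{-5}L/2$} give up \EndIf
\State $t\leftarrow Cq(\nu)$, \ $\ell\leftarrow t/\nu$, \ $z\leftarrow\epsilon t\ell/100$, \ $y\leftarrow z^2/(\eta t)$
\State draw $\poi(t)$ fresh samples \Comment{$\Phi_j$ elements appear exactly $j$ times}
\State $Z\leftarrow2\Phi_2-\ell\Phi_1$, \ $Y\leftarrow6\Phi_3-4\ell\Phi_2+\ell^2\Phi_1$
\If{$\Phi_1\ge2t/3$ and $|Z|\le z$ and $Y\le y$} \textbf{return} $\nu$
\Else\ give up \EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:perfect}
Run \robust\ and \checked\ on the same sequence of samples, and return the first answer. This algorithm keeps the guarantees of Theorem~\ref{thm:upper}. Moreover, let $n\ge\epsilon^{-5}L$.
\begin{itemize}\itemsep0pt
\item[(i)] On an exactly uniform sampler of a set of size $n$, with probability at least $1-\delta$ it returns an estimate in $(1\pm\epsilon)n$ within $O(q(n))$ samples.
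\item[(ii)] Every algorithm reliable around $n$ needs $\Omega(q(n))$ samples, with probability greater than $\delta$, on the exactly uniform sampler of some set $V$ with $|V|\in(1\pm\gamma)n$.
\end{itemize}
\end{theorem}

\begin{proof}
We first analyse the check, for a fixed $\nu\ge\epsilon^{-5}L/2$ and any $\eta$-biased sampler. Note that $\ell=o(1)$. Define $\lambda$, $x_i$ and $\Delta_i$ from $t$ as in Section~1, and let $w_i=x_ie^{-x_i}$. Then
\[
\E\Phi_1=\sum_iw_i\le t,\qquad \E Z=\sum_iw_i(x_i-\ell),\qquad \E Y=\sum_iw_i(x_i-\ell)^2 .
\]
Each statistic is a sum of independent bounded terms, one per element. We have $\var[\Phi_1]\le t$ and
\begin{align*}
\var[Z]&\le\sum_iw_i(2x_i+\ell^2)\le2|\E Z|+3t\ell,\\
\var[Y]&\le\sum_iw_i(6x_i^2+8\ell^2x_i+\ell^4)\le20\,\E Y+25t\ell^2 .
\end{align*}
Apply Theorem~\ref{thm:bern} with $u=2L$. With probability $1-o(\delta)$ we get $|\Phi_1-\E\Phi_1|=o(t)$ and
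\begin{equation}\label{eq:dev}
\begin{aligned}
|Z-\E Z|&\le|\E Z|/2+O\big(L+\sqrt{t\ell L}\big)\le|\E Z|/2+z/4,\\
|Y-\E Y|&\le\E Y/2+O\big(L+\sqrt{t\ell^2L}\big)\le\E Y/2+y/4 .
\end{aligned}
\end{equation}
The last steps hold for large $C$, since $t\ell\ge C^2L/\epsilon^2$, \ $t\ell^2\ge C^3\beta(1+\beta)L$ and $y=t\ell^2/(10^4\beta)$. Assume these bounds from now on.

Suppose that the check passes. Then $|\E Z|\le5z/2$ and $\E Y\le5y/2$. Let $U=\{i\in V:x_i\le2\lambda\}$. Every $i\notin U$ has $x_i\le2\Delta_i$, so $\sum_{i\notin U}w_i\le2\eta t$, and $\sum_{i\in U}w_i\ge(2/3-o(1))t\ge t/2$. Split the sum defining $\E Z$ according to $U$, and apply the Cauchy--Schwarz inequality to the terms outside $U$, which vanish if $\eta=0$. This gives
\[
\frac t2|\lambda-\ell|\le|\E Z|+\sum_{i\in U}w_i|\Delta_i|+\sqrt{2\eta t\,\E Y}\le5z+4\eta\lambda t .
\]
As $\lambda/\ell=\nu/n$, this reads $|\nu/n-1|\le\epsilon/10+8\eta\,\nu/n$, whence $\nu\in(1\pm\epsilon)n$. So \checked\ returns an inaccurate estimate with probability $o(\delta)$, and the guarantees of Theorem~\ref{thm:upper} are preserved.

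Suppose now that the sampler is uniform and $n\ge\epsilon^{-5}L$. With probability at least $1-\delta/2$, line 1 takes $O(\sqrt{nL}/\epsilon)$ samples and yields $|\lambda-\ell|\le\epsilon\ell/200$. Then $\E\Phi_1=(1-o(1))t$, \ $|\E Z|\le z/2$ and $\E Y\le y/2$, so the check passes by~\eqref{eq:dev}. It uses at most $2t=O(q(n))$ samples with probability $1-o(\delta)$. This proves (i).

We now prove (ii). Let $q_2=(\beta(1+\beta)n^2L)^{1/3}$. If $q_2<\sqrt{nL}/\epsilon$, the claim follows from Theorem~\ref{thm:lower} with $\eta=0$. Otherwise let $t=cq_2$ for a small absolute constant $c$, and let $\lambda=t/n=o(\epsilon)$. Let $\zeta$ be a random variable of mean $\lambda$ that takes the value $a=(1-4\epsilon)\lambda$ with probability $1-\eta/2$, and a value $b>\lambda$ otherwise. Then
\[
b\le\frac{9\lambda}{\beta\epsilon},\qquad \var[\zeta]\le\frac{32\lambda^2}{\beta}.
\]
We claim that $(1+\beta)b=o(1)$ and $\eta^2n\ge L$. If $\beta\ge1$, this follows from $\lambda=o(\epsilon)$ and $\eta\ge\epsilon^2$. If $\beta<1$, then $q_2\ge\sqrt{nL}/\epsilon$ gives $\beta^2\ge L/(4n\epsilon^6)$. Hence $b^3=O(L/(n\beta^2\epsilon^3))=O(\epsilon^3)$ and $\eta^2n\ge L/(4\epsilon^2)$.

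We apply Lemma~\ref{lem:two} to
\[
\mu_-=n[\lambda],\qquad
\mu_+=\frac{(1-\eta/2)\,t\,e^{a-\lambda}}{a}\,[a]+\frac{\eta\,t\,e^{b-\lambda}}{2b}\,[b],
\]
where the elements of rate $b$ are the outliers. All samplers generated by $\mu_-$ with distinct names are exactly uniform. Condition (a) holds since $n_+/n_-=1+4\epsilon+o(\epsilon)$. The number of outliers under $\mu_+$ is Poisson with mean $\Omega(\eta^2n/\epsilon)=\Omega(L/\epsilon)$. So their total rate is $(1+o(1))\eta t/2$ with probability $1-o(\delta)$, which gives (b). For (c), note that
\[
\phi_j^-=te^{-\lambda}\frac{\lambda^{j-1}}{j!},\qquad
\phi_j^+=te^{-\lambda}\frac{\E[\zeta^{j-1}]}{j!}.
\]
These agree for $j=1,2$. For $j\ge3$, Taylor's theorem gives $0\le\E[\zeta^{j-1}]-\lambda^{j-1}\le\binom{j-1}{2}b^{j-3}\var[\zeta]$. Each term of the sum in~\eqref{eq:lecam} is at most $\phi_j^+-\phi_j^-$, and at most $(\phi_j^+-\phi_j^-)^2/\phi_j^-$. Since $t\lambda^2=c^3\beta(1+\beta)L$, the term $j=3$ is
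\[
O\big(t\lambda^2\min\{\beta^{-1},\beta^{-2}\}\big)=O(c^3L),
\]
and the terms $j\ge4$ add up to $O(t\lambda^2b/\beta)=O((1+\beta)bL)=o(L)$. For small $c$ the overlap is therefore at least $\sqrt\delta/2>4\delta$, and Lemma~\ref{lem:two} yields (ii).
\end{proof}

\end{document}
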